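\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Fbar}{\bar F}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\zig}[1]{\langle #1\rangle}
\newcommand{\optgen}{\mathcal{G}^*}
\DeclareMathOperator{\lip}{lip}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{Joint Tails of Generative Networks:\\ A Sharp Bound and its Converse}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Lipschitz generative network cannot produce heavier tails than its i.i.d.\ noise prior. This bound of Wiese, Knobloch and Korn suggests giving the prior the tail index of the data. We show that much heavier noise is needed when the generated extremes have to spread over several dimensions, and we determine how much. First, we prove a family of tail bounds for arbitrary priors, indexed by a dimension $k$, whose first member is the known bound. For power-law noise of index $\beta$ and an output with a $k$-dimensional tail, $k\ge2$, the order $x^{-\beta}$ improves to $x^{-k\beta}(\log x)^{(k-2)(1+\beta)}$. Second, we prove a converse. For a class of priors that includes all bounded regularly varying densities, a regular heavy-tailed target can be generated exactly if and only if it obeys the new bound and the latent dimension is at least its own. In particular, the power and the logarithm are both sharp.
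\end{abstract}

\section{Introduction}
A generative network turns a noise prior $Z=(Z_1,\dots,Z_{d_0})$ with independent and identically distributed (i.i.d.) coordinates into a sample $g(Z)\in\R^{d_1}$ by means of a Lipschitz map $g$. When the samples are used to assess risk, their law has to agree with that of the target $X$ far from the origin. We measure the tails of the prior and of the target by
\[
\Fbar(s):=\Prob(|Z_1|>s),\qquad T_X(x):=\Prob(\norm X>x),
\]
where $\norm\cdot$ is the Euclidean norm. The main theorem of Wiese, Knobloch and Korn \cite{wkk}, in the explicit form given by its proof, states that a network with Lipschitz constant $L$ for the $\norm\cdot_1$-norm satisfies
\begin{equation}\label{eq:wkk}
\Prob\bigl(|g_i(Z)|>|g_i(0)|+d_0Ls\bigr)\le d_0\,\Fbar(s).
\end{equation}
The prior must therefore be at least as heavy-tailed as the target.

The identity map shows that the tail index in \eqref{eq:wkk} cannot be improved for all networks at once. But the extremes of power-law i.i.d.\ noise lie along the coordinate axes, whereas those of a standard target such as the multivariate Student law fill every direction. In this paper we ask how heavy the generated tail can be when the extremes have to fill $k$ dimensions, and for which targets the equation
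\begin{equation}\label{eq:goal}
g(Z)\stackrel d=X
\end{equation}
has a Lipschitz solution. One explicit function of the prior answers both questions.

\section{Main Results}
The results consist of an upper bound and a construction that attains it.

\subsection{Joint Tail Asymptotics of Generative Networks}
We say that a random vector $X$ has a \emph{$k$-dimensional tail} if there is a constant $K$ such that
\begin{equation}\label{eq:spread}
\Prob(\norm{X-y}\le1)\le K\,\norm y^{-k}\,T_X(2\norm y)\qquad\text{whenever }\norm y\ge K.
\end{equation}
A unit ball at distance $x$ then carries at most a share of order $x^{-k}$ of the tail. For example, a $d_1$-variate Student law has a $d_1$-dimensional tail.

For $1\le j<k$ and i.i.d.\ copies $Z_1,Z_2,\dots$ of the noise, define
\begin{equation}\label{eq:Lambda}
V_{j,k}(s):=\inf_S\ \Prob\bigl((|Z_1|,\dots,|Z_j|)\in(s,\infty)^j\setminus S\bigr),
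\qquad
\Lambda_k(s):=\Fbar(s)^k+\sum_{j=1}^{k-1}V_{j,k}(s),
\end{equation}
where $S$ ranges over the unions of at most $s^k$ unit cubes $n+[0,1)^j$, $n\in\N_0^j$. Thus $V_{j,k}(s)$ is the probability that $j$ given coordinates are large, after the $s^k$ likeliest cells have been discarded.

\begin{theorem}\label{thm:bound}
Let $Z$ be any noise prior, $g:\R^{d_0}\to\R^{d_1}$ a generative network with Lipschitz constant $L$, and $k\in\N$. Choose $h$ with $\Prob(\norm Z_1\le h)\ge1/2$ and set
$Q(x):=\sup_{\norm y>x}\Prob(\norm{g(Z)-y}\le L(k+h))$.
\begin{enumerate}
\item[(a)] For all $x\ge\norm{g(0)}$ and $s>0$,
\[
T_{g(Z)}(x+d_0Ls)\le\binom{d_0}{k}\Fbar(s)^k+\sum_{j=1}^{k-1}\binom{d_0}{j}\Bigl(V_{j,k}(s)+2^{j+1}s^kQ(x)\Bigr).
\]
\item[(b)] If $g(Z)$ has a $k$-dimensional tail, then for some $c>0$
\[
T_{g(Z)}(x)=\mathcal O\bigl(\Lambda_k(cx)\bigr)\quad\text{as }x\to\infty.
\]
\end{enumerate}
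\end{theorem}

For $k=1$ the sum is empty, and (a) applied to $g_i$ is exactly \eqref{eq:wkk}. For $k\ge2$ and any prior with $\Fbar(s)=\mathcal O(s^{-\beta})$, part (b) and Lemma~\ref{lem:power} give
\begin{equation}\label{eq:power}
T_{g(Z)}(x)=\mathcal O\bigl(x^{-k\beta}(\log x)^{(k-2)(1+\beta)}\bigr)
\end{equation}
in every latent dimension, where \eqref{eq:wkk} gives $\mathcal O(x^{-\beta})$. The preservation of $L^p$ proved in \cite{wkk} improves accordingly.

\begin{prop}\label{prop:lp}
Let $p>0$ and $k\ge2$. If $Z\in L^p$ and $g(Z)$ has a $k$-dimensional tail, then $g(Z)\in L^q$ for all $q<kp$.
\end{prop}

\subsection{Existence of Optimal Generative Networks}
Let $\optgen(Z,X)$ be the set of networks that solve \eqref{eq:goal}. In \cite{wkk} the bound \eqref{eq:wkk} serves as a necessary condition for this set to be nonempty. The new bound is also sufficient. We prove this for \emph{doubling} priors, which include the Student, Pareto and non-Gaussian stable laws, and for \emph{regular} targets, which include the multivariate Student laws and their finite mixtures (Definitions~\ref{def:prior} and~\ref{def:target}).

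\begin{theorem}\label{thm:converse}
Let $Z$ be a doubling prior on $\R^{d_0}$ and $X$ a regular target in $\R^{d_1}$, $d_1\ge2$. Then
\[
\optgen(Z,X)\ne\emptyset
\quad\Longleftrightarrow\quad
d_0\ge d_1\ \text{ and }\ T_X(x)=\mathcal O\bigl(\Lambda_{d_1}(x)\bigr)\text{ as }x\to\infty.
\]
\end{theorem}

It follows that \eqref{eq:power} is attained, logarithm included, and that latent dimensions beyond $d_1$ do not make any further regular target attainable. As a special case, when $d_0\ge d_1$, i.i.d.\ Student noise with $\beta$ degrees of freedom generates the $d_1$-variate Student law with $\alpha$ degrees of freedom exactly when $\alpha\ge d_1\beta$.

\subsection{Structure}
Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:upper} proves the upper bounds and works out their consequences. Section~\ref{sec:construction} builds the networks of Theorem~\ref{thm:converse}, and Section~\ref{sec:conclusion} concludes. All lemmas are proved in Appendix~\ref{app}.

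\section{Related Work}\label{sec:related}
Since \cite{wkk}, the failure of light-tailed priors has been established for triangular flows \cite{jaini}, for GANs \cite{huster,oriol}, and for log-concave priors and diffusion samplers \cite{tamdunson}. Tam et al.\ \cite{tam26} replace the Lipschitz constant by moments of the Jacobian. A common remedy is a prior with independent heavy-tailed coordinates \cite{jaini,huster,mtaf}, and Oriol and Miot \cite{oriol} ask how thin the tail of a prior may be. For heavy-tailed product laws, concentration inequalities \cite{bcr,fresen} give better dependence on $d_0$ than \eqref{eq:wkk}. As they cover coordinate projections, they cannot improve the tail index.

The closest obstruction we know is due to Lafon, Naveau and Fablet \cite{lafon}; see also \cite{htgan}. They show that the extremes of a piecewise linear generator with independent heavy-tailed inputs concentrate on finitely many directions. Theorem~\ref{thm:bound} holds for every Lipschitz map, and Theorem~\ref{thm:converse} locates the point at which such maps can fill all directions. On the side of existence, Carlier, Figalli and Santambrogio \cite{cfs} give conditions under which the optimal transport from a polynomially decaying density to a lighter one is Lipschitz. There the source density is comparable to a radial function, which a product of power laws is not.

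Our proofs borrow several ideas. The union bound over large coordinates comes from \cite{wkk}. Filling a solid with lower-dimensional sheets, within the limit set by counting cells, is familiar from space-filling maps \cite{stong,badger}. We also use the Knothe--Rosenblatt transformation \cite{knothe,rosenblatt} and, in Lemma~\ref{lem:homotopy}, the principle of dithering \cite{schuchman}.

\section{Upper Bounds for Joint Tails}\label{sec:upper}
We fix the terminology and then prove Theorem~\ref{thm:bound}.

\subsection{Setup}
We write $a\lesssim b$ if $a\le Cb$, and $a\asymp b$ if also $b\lesssim a$. Constants may depend on the dimensions, the prior, the target and a given network, but not on the point or scale under consideration. As in \cite{wkk}, Lipschitz continuity is the only requirement on a network. We suppress its parameters and allow any latent dimension.

\begin{definition}[Generative Network]
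A \emph{generative network} with Lipschitz constant $L$ is a map $g:\R^{d_0}\to\R^{d_1}$ with $\norm{g(z)-g(z')}\le L\norm{z-z'}_1$. A \emph{noise prior} is a random vector in $\R^{d_0}$ with i.i.d.\ coordinates.
\end{definition}

The next two notions are not needed for Theorem~\ref{thm:bound}.

\begin{definition}[Doubling Prior]\label{def:prior}
A noise prior is \emph{doubling} if $|Z_1|$ has a bounded density $f$ and there are $C,z_0>0$ such that $f(z')\le Cf(z)$ and $0<f(z)\le Cf(2z)$ for all $z'\ge z\ge z_0$.
\end{definition}

This covers every bounded regularly varying density, including those of index $-1$, whose tails are heavier than any power.

\begin{definition}[Regular Target]\label{def:target}
A random vector $X$ in $\R^k$, $k\ge2$, is \emph{regular} if it has a positive $C^1$ density $p$ such that for all $y$
\[
\norm{\nabla\log p(y)}\lesssim(1+\norm y)^{-1},\qquad T_X(\norm y)\lesssim(1+\norm y)^k\,p(y).
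\]
\end{definition}

Integrating the first condition along a ray and a circular arc shows that $p(y)\asymp p(y')$ whenever $1+\norm y\asymp1+\norm{y'}$. Integrating $p$ over the shell between the radii $\norm y$ and $2\norm y+1$ then reverses the second condition. Hence
\begin{equation}\label{eq:regular}
p(y)\asymp\frac{T_X(r)}{r^k}\quad\text{if }1+\norm y\asymp r,
\qquad\text{and}\qquad
-T_X'(r)\asymp\frac{T_X(r)}r\qquad(r\ge1).
\end{equation}
By the second relation there are $0<\gamma\le\Gamma$ with
\begin{equation}\label{eq:decay}
\lambda^{-\Gamma}T_X(r)\le T_X(\lambda r)\le\lambda^{-\gamma}T_X(r)\qquad(r,\lambda\ge1).
\end{equation}
In particular, a regular target in $\R^k$ has a $k$-dimensional tail.

\subsection{Results and Derivations}
If an output is extreme, it stays extreme when the moderate latent coordinates are replaced by typical ones. A likely cell of the remaining coordinates would then put too much mass into one small ball. This observation gives the theorem.

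\begin{proof}[Proof of Theorem~\ref{thm:bound}]
(a) With probability at least $1-\binom{d_0}k\Fbar(s)^k$, the set $\{i:|Z_i|>s\}$ has fewer than $k$ elements. Suppose that this set equals $I$, that $j:=|I|<k$, and that $\norm{g(Z)}>x+d_0Ls$. Setting the coordinates outside $I$ to zero moves the output by at most $d_0Ls$, so $\norm{g(Z_I,0)}>x$. Since $x\ge\norm{g(0)}$, we have $j\ge1$. It therefore suffices to show, for each fixed $I$ with $1\le j<k$ elements, that
\begin{equation}\label{eq:oneI}
\Prob\Bigl(\min_{i\in I}|Z_i|>s,\ \norm{g(Z_I,0)}>x\Bigr)\le V_{j,k}(s)+2^{j+1}s^kQ(x).
\end{equation}

Let $S$ be as in \eqref{eq:Lambda}. The points of $\R^j$ whose vector of absolute values lies in $S$ are covered by at most $2^js^k$ closed unit cubes. Let $B$ be one of these cubes, and suppose that it contains a point $z$ with $\norm{g(z,0)}>x$. If $Z_I\in B$ and $\norm{Z_{I^c}}_1\le h$, then $\norm{g(Z)-g(z,0)}\le L(j+h)$. By independence,
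\[
\tfrac12\,\Prob(Z_I\in B)\le Q(x).
\]
So the part of the event in \eqref{eq:oneI} on which $(|Z_i|)_{i\in I}\in S$ has probability at most $2^{j+1}s^kQ(x)$. On the other part, $(|Z_i|)_{i\in I}\in(s,\infty)^j\setminus S$. Taking the infimum over $S$ proves \eqref{eq:oneI}.

(b) Write $T=T_{g(Z)}$. For large $x$, each ball in the definition of $Q(x)$ is covered by a bounded number of unit balls whose centres have norm at least $3x/4$. Thus \eqref{eq:spread} gives $Q(x)\le K'x^{-k}T(3x/2)$ for some $K'$. Choose $c'>0$ with
\[
d_0Lc'\le\tfrac12,\qquad K'(c')^k\sum_{j=1}^{k-1}\binom{d_0}j2^{j+1}\le\tfrac12 .
\]
Part (a) with $s=c'x$ yields $T(3x/2)\le2^{d_0}\Lambda_k(c'x)+\frac12T(3x/2)$. This proves (b) with $c=2c'/3$.
\end{proof}

If $|Z_1|$ has an eventually decreasing density and the prior is doubling, then $\Lambda_2(x)\asymp\Fbar(x)^2+\Fbar(x^2)$. For power laws the envelope can be computed in every dimension.

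\begin{lemma}\label{lem:power}
Let $k\ge2$, $\beta>0$, $b\in\R$ and
\[
\kappa:=\max\{\,b,\ (k-1)b+(k-2)(1+\beta),\ kb\,\}.
\]
If $\Fbar(s)=\mathcal O(s^{-\beta}(\log s)^b)$, then $\Lambda_k(x)=\mathcal O(x^{-k\beta}(\log x)^\kappa)$. If $|Z_1|$ has a density $f(z)\asymp z^{-1-\beta}(\log z)^b$ for large $z$, then $\Lambda_k(x)\asymp x^{-k\beta}(\log x)^\kappa$ for large $x$.
\end{lemma}

The case $b=0$ gives \eqref{eq:power}.

\begin{proof}[Proof of Proposition~\ref{prop:lp}]
Markov's inequality gives $\Fbar(s)=\mathcal O(s^{-p})$. By \eqref{eq:power} with $\beta=p$, the integral $\int_1^\infty x^{q-1}T_{g(Z)}(x)\,dx$ is finite for $q<kp$.
\end{proof}

Inserting Lemma~\ref{lem:power} into Theorem~\ref{thm:converse}, which is proved in Section~\ref{sec:construction}, gives an explicit criterion.

\begin{corollary}\label{cor:power}
Let $|Z_1|$ have a bounded density $f(z)\asymp z^{-1-\beta}(\log z)^b$ for large $z$, where $\beta>0$. Let $X$ be a regular target in $\R^k$ with $2\le k\le d_0$. Then $\optgen(Z,X)\neq\emptyset$ if and only if $T_X(x)=\mathcal O(x^{-k\beta}(\log x)^\kappa)$.
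\end{corollary}

\begin{example}
A $k$-variate Student law with $\alpha$ degrees of freedom is regular and has $T_X(x)\asymp x^{-\alpha}$. With Cauchy noise ($\beta=1$, $b=0$), two latent variables generate the bivariate law with $\alpha=2$. No number of latent variables generates the ten-variate law with $\alpha=9$, although this target has eight moments and the prior has no mean.
\end{example}

\begin{example}
The density on $\R^k$ proportional to $(e+\norm y^2)^{-k(1+\beta)/2}\bigl(\log(e+\norm y^2)\bigr)^\kappa$ is regular, and its tail has order $x^{-k\beta}(\log x)^\kappa$. The prior of Corollary~\ref{cor:power} generates it. Embedded in $\R^{d_1}$, it still has a $k$-dimensional tail. Hence Theorem~\ref{thm:bound}(b) and \eqref{eq:power} are attained whenever $2\le k\le\min(d_0,d_1)$.
\end{example}

\subsection{The Collapse of Generated Extremes}
A network can still match the size of a tail that the bound excludes. It then puts almost all of its extremes in the wrong place. The next statement does not assume \eqref{eq:spread}.

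\begin{prop}
Let $\Fbar(s)=\mathcal O(s^{-\beta})$, and let $g$ be a network with $T_{g(Z)}(x)\gtrsim x^{-\alpha}$ for large $x$, where $0<\alpha<d_1\beta$. For every regular target $X$ in $\R^{d_1}$, the total variation distance between the law of $g(Z)$ given $\norm{g(Z)}>x$ and the law of $X$ given $\norm X>x$ tends to $1$ as $x\to\infty$.
\end{prop}

\begin{proof}
Pick $a\in(\alpha/\beta,d_1)$ and set $A_x:=\{z:\prod_i(1+|z_i|)\le x^a\}$. Markov's inequality with a moment of order $q\in(\alpha/a,\beta)$ gives $\Prob(Z\notin A_x)=o(x^{-\alpha})$. So the first conditional law gives $g(A_x)$ a mass tending to $1$. The set $A_x$ meets $\mathcal O(x^a(\log x)^{d_0-1})$ unit lattice cubes, so $g(A_x)$ has volume $o(x^{d_1})$. By \eqref{eq:regular}, the second conditional law has density $\mathcal O(x^{-d_1})$ and gives $g(A_x)$ a mass tending to $0$.
\end{proof}

\section{Optimal Generative Networks: Construction}\label{sec:construction}
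Throughout this section $Z$ is doubling, $X$ is regular in $\R^k$ with $k=d_1\ge2$, and $T:=T_X$. At each scale $R$ we select $j$-dimensional latent cubes of side about $R$. Each cube is unfolded into a sheet that reaches from the centre of the target out to radius $R$, and a family of $R^{k-j}$ sheets covers all directions. The main difficulty is to join the sheets to the rest of the map without making the directions non-uniform at any radius.

We use the pointwise Lipschitz constant $\lip u(y):=\limsup_{y'\to y}\norm{u(y')-u(y)}/\norm{y'-y}$. It is submultiplicative under composition, and a map on a convex set with $\lip u\le C$ everywhere is $C$-Lipschitz.

\subsection{Radius and Angles: Simplifying Prior and Target}
We first replace the prior by one with a piecewise constant density. Let $f$ be the density of $|Z_1|$.

\begin{lemma}\label{lem:dyadic}
There are $a_0\in\N$ and a Lipschitz map $\psi:[0,\infty)\to[0,\infty)$ such that the density $\tilde f$ of $\psi(|Z_1|)$ has the following properties. It is constant on $[0,2^{a_0})$. On each interval $[2^a,2^{a+1})$, $a\ge a_0$, it is constant and equal to an integer power of $2$. On $[2^{a_0},\infty)$ it satisfies $\tilde f\asymp f$.
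\end{lemma}

Let $Y:=(\psi(|Z_1|),\dots,\psi(|Z_k|))$. The next lemma reduces the problem to producing a suitable radius together with exactly uniform angles.

\begin{lemma}\label{lem:polar}
Let $\rho:[0,\infty)^k\to[1,\infty)$ and $\vartheta:[0,\infty)^k\to[0,1]^{k-1}$ satisfy:
\begin{enumerate}
\item[(P1)] $\lip\rho\lesssim1$ and $\lip\vartheta\lesssim1/\rho$ everywhere;
\item[(P2)] $\vartheta(Y)$ is uniform on $[0,1]^{k-1}$ and independent of $\rho(Y)$;
\item[(P3)] $\rho(Y)$ has a density comparable to $T(r)/r$ on $[1,\infty)$.
\end{enumerate}
Then some Lipschitz map $G:[0,\infty)^k\to\R^k$ satisfies $G(Y)\stackrel d=X$.
\end{lemma}

\subsection{Bricks: Selecting the Latent Regions}
\begin{definition}[Brick and Family]
Let $1\le j\le k$, let $\ell\ge8$ be a power of $2$, and put $R:=\ell/4-1$, an odd integer. A \emph{brick} of type $j$ and side $\ell$ is a set
\[
\bigl(o+[0,\ell)^j\bigr)\times[0,\infty)^{k-j},\qquad o\in\ell\,\N_0^j,
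\]
such that the density of $(Y_1,\dots,Y_j)$ is constant on $o+[0,\ell)^j$. Its \emph{core} is $(o+[0,4R]^j)\times[0,\infty)^{k-j}$. A \emph{family} consists of $R^{k-j}$ such bricks of equal probability under $Y$, labelled by the vectors $(m_{j+1},\dots,m_k)\in\{0,\dots,R-1\}^{k-j}$.
\end{definition}

The tail condition enters the construction only through the following lemma.

\begin{lemma}\label{lem:select}
If $T=\mathcal O(\Lambda_k)$, then there are an increasing geometric sequence $(\ell_n)_{n\ge n_0}$, types $j_n$, and for each $n$ finitely many families of type $j_n$ and side $\ell_n$ with total probability comparable to $T(\ell_n)$. All the bricks are disjoint, and every bounded set meets only finitely many of them.
\end{lemma}

\subsection{Sheets: Unfolding the Bricks}
Let $\zig u:=\operatorname{dist}(u,2\mathbb Z)$ be the zigzag map. It is $1$-Lipschitz, and $\zig{N\zig u}=\zig{Nu}$ for $N\in\N$. If $U$ is uniform modulo $2$, then $\zig{NU}$ is uniform on $[0,1]$.

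We need two components. The first is a height function that comes down at the boundary of a cube, yet is independent of the last $j-1$ coordinates modulo $2$. The second slows down the angles while keeping them uniform.

\begin{lemma}\label{lem:height}
For every $j\ge1$ there is a Lipschitz map $\tau:[0,4]^j\to[0,3]$ with $\tau(t)=\zig{t_1}$ on the boundary of the cube and the following property. If $t$ is uniform on $[0,4]^j$, then $\tau(t)$ has a positive constant density on $(0,1)$, has density $2^{-j-1}$ on $(1,3)$, and is independent of $(t_2,\dots,t_j)$ modulo $2$.
\end{lemma}

\begin{lemma}\label{lem:homotopy}
For odd $R\in\N$ there are maps $H,J_0,\dots,J_{R-1}:[0,1]^2\to[0,1]$ such that:
\begin{enumerate}
\item[(i)] $H(0,u)=\zig{Ru}$, $H(1,u)=u$, $J_m(0,u)=\zig{2u}$ and $J_m(1,u)=\zig{2(m+u)/R}$;
\item[(ii)] all the maps are $\mathcal O(R)$-Lipschitz, and $J_m(s,\cdot)$ is $2$-Lipschitz;
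\item[(iii)] if $U$ and $M$ are independent and uniform on $[0,1]$ and $\{0,\dots,R-1\}$, then $H(s,U)$ and $J_M(s,U)$ are uniform on $[0,1]$ for every $s$.
\end{enumerate}
\end{lemma}

\begin{definition}[Unfolding Map]\label{def:unfold}
Take the families of Lemma~\ref{lem:select}, and write $\vartheta=(\vartheta_2,\dots,\vartheta_k)$. Outside the cores, set
\begin{equation}\label{eq:base}
\rho(y):=1+\zig{y_1},\qquad\vartheta_i(y):=\zig{2y_i}.
\end{equation}
On the core of a brick with type $j$, corner $o$, parameter $R$ and label $(m_i)$, let $t_i:=(y_i-o_i)/R$ for $i\le j$. Put $\tau:=\tau(t)$ and $s:=\min\{\max\{\tau-1,0\},1\}$, and set
\[
\rho(y):=\begin{cases}1+\zig{R\tau},&\tau\le1,\\ 1+\tau,&1\le\tau\le2,\\ 3+R(\tau-2),&\tau\ge2,\end{cases}
\qquad
\vartheta_i(y):=\begin{cases}H(s,\zig{2t_i}),&2\le i\le j,\\ J_{m_i}(s,\zig{y_i}),&j<i\le k.\end{cases}
\]
\end{definition}

\paragraph{Properties}
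We check the three conditions of Lemma~\ref{lem:polar}.

\emph{(P1).} The formulas for $\rho$ agree at $\tau=1$, because $R$ is odd, and at $\tau=2$. If $t$ lies on the boundary of $[0,4]^j$, then $\tau=\zig{t_1}$ and $s=0$. As the $o_i$ are even,
\[
\zig{R\zig{t_1}}=\zig{y_1},\qquad\zig{R\zig{2t_i}}=\zig{2y_i},\qquad\zig{2\zig{y_i}}=\zig{2y_i}.
\]
So the map on a core agrees with \eqref{eq:base} where they meet. The map \eqref{eq:base} satisfies (P1) and the cores are locally finite, so it remains to consider a single core.

As functions of $y$, the quantities $t$, $\tau$ and $s$ are $\mathcal O(1/R)$-Lipschitz. Hence $\lip\rho\lesssim1$, and $\lip\vartheta\lesssim1$ by Lemma~\ref{lem:homotopy}(ii). This suffices where $\tau\le2$, since $\rho\le3$ there. Where $\tau>2$, the angle $\vartheta_i$ equals $\zig{2t_i}$ or $\zig{2(m_i+\zig{y_i})/R}$. Both are $(2/R)$-Lipschitz, and $\rho\le R+3$.

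\emph{(P2).} Up to a null set, the complement of the cores is a union of cubes of the lattice $2\mathbb Z^k$, and the density of $Y$ is constant on each of them. Given that $Y$ lies in this complement, $(\rho,\vartheta)$ is therefore uniform on $[1,2]\times[0,1]^{k-1}$.

Now condition on $Y$ lying in one of the cores of a fixed family. These cores have equal probability. Hence $t$, the labels $m_i$ and the variables $\zig{Y_i}$, $i>j$, are all independent and uniform. By Lemma~\ref{lem:height}, the variables $\zig{2t_i}$ for $2\le i\le j$, the $m_i$ and the $\zig{Y_i}$ remain independent and uniform given $\tau$. The value of $\tau$ determines $s$ and $\rho$. By Lemma~\ref{lem:homotopy}(iii), $\vartheta$ is uniform given $\tau$, and so also given $\rho$. Mixing over the families and the complement proves (P2).

\emph{(P3).} By Lemma~\ref{lem:height} and the preceding step, $\rho(Y)$ has a positive constant density on $(1,2)$ and on $(2,3)$. Let $R_n=\ell_n/4-1$, and let $P_n$ be the total probability of the cores at scale $n$. A core carries at least a share $2^{-k}$ of its brick, so $P_n\asymp T(\ell_n)$. At $r>3$ the density of $\rho(Y)$ is
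\[
\sum_{n:\,R_n>r-3}\frac{2^{-j_n-1}P_n}{R_n}\asymp\sum_{n:\,R_n>r-3}\frac{T(\ell_n)}{\ell_n}.
\]
The terms on the right decrease geometrically, and the first one has $\ell_n\asymp r$. By \eqref{eq:decay} the sum is comparable to $T(r)/r$.

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
Suppose that $g(Z)\stackrel d=X$. If $d_0<k$, then $g(\R^{d_0})$ is a Lebesgue null set, which is impossible because $X$ has a density. As $X$ has a $k$-dimensional tail, Theorem~\ref{thm:bound}(b) gives $T(x/c)=\mathcal O(\Lambda_k(x))$. By \eqref{eq:decay}, $T(x)\asymp T(x/c)$.

Conversely, suppose that $d_0\ge k$ and $T=\mathcal O(\Lambda_k)$. The map of Definition~\ref{def:unfold} satisfies (P1)--(P3). With $G$ from Lemma~\ref{lem:polar}, the network $g(z):=G(\psi(|z_1|),\dots,\psi(|z_k|))$ belongs to $\optgen(Z,X)$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
The tail bound of \cite{wkk} is the one-dimensional member of a family of bounds. When the generated extremes fill $k$ dimensions, the tail of the prior has to be replaced by $\Lambda_k$, and for power laws the tail index is multiplied by $k$. For doubling priors and regular targets, this bound and the latent dimension are the only obstructions to exact generation.

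The networks constructed here are Lipschitz maps, as the definition in \cite{wkk} requires. They are not invertible, we do not realize them by a finite architecture, and we have not tracked how their Lipschitz constant grows with the dimension. We also leave open the corresponding criterion for targets that decay faster than every power, such as those with lognormal tails.

\appendix
\section{Proofs}\label{app}
Several proofs use the following estimate for quantile functions. For $i=1,2$, let $F_i$ be the distribution function of a law on $[0,b_i]$ whose density is at least $c>0$ on that interval. Then
\begin{equation}\label{eq:quantile}
|F_1^{-1}(u_1)-F_2^{-1}(u_2)|\le\bigl(|u_1-u_2|+\norm{F_1-F_2}_\infty\bigr)/c\qquad(u_1,u_2\in[0,1]).
\end{equation}
Indeed, put $y_i=F_i^{-1}(u_i)$ and assume by symmetry that $y_1\le y_2$. Then $c(y_2-y_1)\le F_2(y_2)-F_2(y_1)=u_2-u_1+F_1(y_1)-F_2(y_1)$.

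\begin{proof}[Proof of Lemma~\ref{lem:power}]
Fix $1\le j<k$ and let $x$ be large. For $a\in\N_0^j$, the box $B_a:=\prod_i[2^{a_i},2^{a_i+1})$ consists of $2^{|a|}$ unit cubes, where $|a|:=\sum_ia_i$. At most $(n+1)^{j-1}$ boxes have $|a|=n$. Let $N$ be the largest integer with $2^{N+1}(N+1)^{j-1}\le x^k$. Then $N\asymp\log x$ and $2^N\asymp x^k(\log x)^{1-j}$, and the union of the boxes with $|a|\le N$ is admissible in \eqref{eq:Lambda}.

If $B_a$ meets $(x,\infty)^j$, then $\log_2x-1\le a_i\le|a|$ for all $i$. If also $|a|=n>N$, its probability is $\lesssim2^{-\beta n}N^{jb}(n/N)^{j|b|}$. Summing over these boxes gives
\[
V_{j,k}(x)\lesssim2^{-\beta N}N^{j-1+jb}\asymp x^{-k\beta}(\log x)^{(j-1)(1+\beta)+jb}.
\]

For the lower bound, note that $N-j\log_2x\gtrsim N$ because $j<k$. So for every integer $C\ge0$, at least $cN^{j-1}$ boxes with $|a|=N+C$ lie inside $(x,\infty)^j$, where $c>0$ does not depend on $C$. Fix $C$ so that their total volume is at least $2x^k$. On these boxes the density is comparable to $2^{-(1+\beta)N}N^{jb}$. Any admissible $S$ leaves volume at least $x^k$ of them, which gives the matching lower bound.

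The exponent of the logarithm is affine in $j$, so it is largest at $j=1$ or $j=k-1$. The term $\Fbar(x)^k$ contributes the exponent $kb$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dyadic}]
Choose $a_0\ge1$ with $2^{a_0}>z_0$ and $\Fbar(2^{a_0})\le1/2$. By Definition~\ref{def:prior}, $f$ varies by a bounded factor on each interval $[2^a,2^{a+1}]$, $a\ge a_0$. On $[2^a,2^{a+1})$, let $\tilde f$ be the largest integer power of $2$ not exceeding the infimum of $f$ there. On $[0,2^{a_0})$, let $\tilde f$ be the positive constant that makes the total mass $1$.

Define $\psi$ by $\int_{\psi(z)}^\infty\tilde f=\Fbar(z)$. Then $\psi(|Z_1|)$ has density $\tilde f$, and $\psi$ is locally Lipschitz with $\psi'(z)=f(z)/\tilde f(\psi(z))$ almost everywhere. Where $\psi(z)<2^{a_0}$, this ratio is bounded because $f$ is. Elsewhere $\Fbar(z)\le\Fbar(\psi(z))$, and $f>0$ on $[z_0,\infty)$ forces $z\ge\psi(z)$. Hence $f(z)\lesssim f(\psi(z))\lesssim\tilde f(\psi(z))$.
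\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:polar}]
\emph{Coordinates.} For $r\ge1$ and $\theta\in[0,1]^{k-1}$, put $v_i:=r(2\theta_i-1)$ and $\zeta:=r-\max\{1,\norm v_\infty\}+\mathrm iv_1\in\mathbb C$. Define
\[
\Xi(r,\theta):=\bigl(\zeta^2/|\zeta|,\,v_2,\dots,v_{k-1}\bigr)\in\mathbb C\times\R^{k-2}=\R^k,
\]
with $\zeta^2/|\zeta|:=0$ at $\zeta=0$. This is a composition of three maps. The first, $(r,\theta)\mapsto(r,v)$, has Jacobian $(2r)^{k-1}$ and image $\{r\ge\max\{1,\norm v_\infty\}\}$. The second is a volume-preserving Lipschitz shear of this image onto the half-space $\operatorname{Re}\zeta\ge0$. The third doubles the argument of $\zeta$. It is Lipschitz, preserves the norm, has Jacobian $2$, and maps the half-space bijectively onto $\R^k$ up to null sets.

Consequently $1+\norm{\Xi(r,\theta)}\asymp r$, and $\lip\Xi\lesssim r$ in the coordinates $(\log r,\theta)$. Moreover, $\Xi$ pushes the probability density
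\[
\pi(r,\theta):=2\,(2r)^{k-1}\,p(\Xi(r,\theta))
\]
forward to the law of $X$. By Definition~\ref{def:target}, $\log\pi$ is Lipschitz in $(\log r,\theta)$. By \eqref{eq:regular}, the $r$-marginal $\pi_0$ satisfies $\pi_0(r)\asymp T(r)/r$.

\emph{Angles.} Integrating out some of the $\theta_i$ does not increase the Lipschitz constant of the logarithm. So the conditional density of $\theta_i$ given $(r,\theta_1,\dots,\theta_{i-1})$ is a probability density on $[0,1]$ whose logarithm is Lipschitz in $(\log r,\theta_1,\dots,\theta_i)$. It is therefore bounded above and below, and its distribution function is Lipschitz in the conditioning variables. Applying the conditional quantile functions one after another gives a map $\Theta(r,\cdot)$ that sends the uniform law on $[0,1]^{k-1}$ to $\pi(r,\cdot)/\pi_0(r)$. By \eqref{eq:quantile}, $\Theta(r,u)$ is Lipschitz in $(\log r,u)$.

\emph{Radius.} Let $\chi:[1,\infty)\to[1,\infty)$ be the increasing map that sends the law of $\rho(Y)$ to $\pi_0$. Both laws have densities comparable to $T(r)/r$, and by \eqref{eq:regular} both have tails comparable to $T(r)$. Thus $T(\chi(r))\asymp T(r)$. Now \eqref{eq:decay} gives $\chi(r)\asymp r$, and then $\chi'\asymp1$.

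Set $G:=\Xi\bigl(\chi(\rho),\Theta(\chi(\rho),\vartheta)\bigr)$. By (P2), $G(Y)\stackrel d=X$. By (P1), the pair $\bigl(\log\chi(\rho),\Theta(\chi(\rho),\vartheta)\bigr)$ has pointwise Lipschitz constant $\lesssim1/\rho$. Hence $\lip G\lesssim\chi(\rho)/\rho\lesssim1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:select}]
\emph{Mass of low density.} Let $x$ be a large power of $2$. For $1\le j\le k$, let $\phi_j$ be the density of $(Y_1,\dots,Y_j)$ restricted to $[x,\infty)^j$, and let $\phi_j^*$ be its decreasing rearrangement. Set
\[
W_j(v):=\inf_{\operatorname{vol}(S)\le v}\int_{[x,\infty)^j\setminus S}\phi_j=\int_v^\infty\phi_j^*.
\]
The density $\phi_j$ is constant on each dyadic box $\prod_i[2^{a_i},2^{a_i+1})$, and $\tilde f\asymp f$. For $j<k$ the infimum at $v=x^k$ is thus attained by a union of unit cubes, and $W_j(x^k/2)\ge W_j(x^k)\gtrsim V_{j,k}(x)$. For $j=k$, a set of volume $x^k/2$ covers at most half of any dyadic box in $[x,\infty)^k$, so $W_k(x^k/2)\gtrsim\Fbar(x)^k$. By hypothesis there are therefore a constant $c_0>0$ and a type $j=j(x)$ with
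\[
W_j(x^k/2)\ge w:=c_0T(x).
\]

If $\operatorname{vol}(S)\le2v$, then $\operatorname{vol}(S/2)\le v$. The substitution $y\mapsto2y$ and the bound $\phi_j(2y)\gtrsim\phi_j(y)$ then give $W_j(2v)\ge c_1W_j(v)$, with $c_1\in(0,1]$ independent of $x$, $j$ and $v$. By continuity, pick $v\ge x^k/2$ with $W_j(v)=w$. Then
\[
\phi_j^*(2v)\le w/v\le\varepsilon:=2w/x^k.
\]
So $\{\phi_j>\varepsilon\}$ has volume at most $2v$, and the dyadic boxes on which $\phi_j\le\varepsilon$ have total mass at least $W_j(2v)\ge c_1w$.

\emph{Candidates.} Divide the first side of each such box into $2^k$ equal intervals and keep only the $j$-th. The remaining mass is at least $c_2w$, where $c_2:=2^{-k}c_1$. Fix a power of two $\delta\le c_2/32$, and cut what remains into bricks of type $j$ and side $\ell:=\delta x$. Each has probability at most $\varepsilon\ell^k\le w/2$. Adding them one at a time, we obtain a finite collection $\mathcal C(x)$ with total probability in $[c_2w/2,\,w]$.

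\emph{Disjointness.} Take $x_n:=\lambda^n$ for large $n$, with corresponding $j_n$, $w_n$, $\varepsilon_n$ and $\ell_n$. By \eqref{eq:decay} we can choose the power of two $\lambda$ so large that $\sum_{m>n}w_m\le c_2w_n/8$. Bricks of different types are disjoint, since their first coordinates lie in different parts of the dyadic intervals. Bricks of the same type are nested or disjoint. Delete from $\mathcal C(x_n)$ every brick that is contained in a brick of some $\mathcal C(x_m)$ with $m>n$. This costs probability at most $c_2w_n/8$, and all surviving bricks are disjoint.

\emph{Families.} Sort the surviving bricks of scale $n$ by their value of $\phi_{j_n}$, and form as many families as possible from each class. For each value, fewer than $\ell_n^{k-j_n}$ bricks are left over. The values are powers of $2$ not exceeding $\varepsilon_n$, so the leftover bricks have probability at most
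\[
2\varepsilon_n\ell_n^k=4\delta^kw_n\le c_2w_n/8.
\]
The families of scale $n$ thus have total probability between $c_2w_n/4$ and $w_n$, and $w_n\asymp T(\ell_n)$ by \eqref{eq:decay}. They are finite in number and lie in $\{y_1\ge x_n\}$, which gives local finiteness.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:height}]
For $u\in[0,4]$ and $\sigma\in(0,1)$ let
\[
\omega(u,\sigma):=\tfrac12\mathbf 1_{[\sigma,\,2+\sigma]}(u)+\tfrac12\mathbf 1_{[2-\sigma,\,4-\sigma]}(u).
\]
This weight is at least $1/2$ if $\sigma\le\min\{u,4-u\}$ and zero otherwise. It also satisfies $\int_0^1|\omega(u,\sigma)-\omega(u',\sigma)|\,d\sigma\le2|u-u'|$. For $t'=(t_2,\dots,t_j)$, define a probability density $q(\cdot\mid t')$ on $[0,3]$ by
\[
q(r\mid t'):=\frac14\prod_{i=2}^j\omega\Bigl(t_i,\frac{r-1}2\Bigr)\qquad(1<r<3),
\]
and by a constant on $[0,1]$. The mass on $(1,3)$ is at most $1/2$, so the constant is at least $1/2$. Thus $q(\cdot\mid t')$ is supported on an interval starting at $0$, is at least $2^{-j-1}$ there, and depends on $t'$ in a Lipschitz way in $L^1$.

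Let $\tau(t)$ be the quantile of $q(\cdot\mid t')$ at level $\zig{t_1}$. By \eqref{eq:quantile}, $\tau$ is Lipschitz. If $t_1\in\{0,4\}$, then $\tau=0=\zig{t_1}$. If $t_i\in\{0,4\}$ for some $i\ge2$, then $q(\cdot\mid t')$ is uniform on $[0,1]$, and again $\tau=\zig{t_1}$.

Let $t$ be uniform. Then $(\tau,t')$ has joint density $4^{1-j}q(r\mid t')$. Since $\int_0^4\omega(u,\sigma)\,du=2$, the density of $\tau$ is as stated. Given $\tau=r>1$, the coordinates of $t'$ are independent, and each is a mixture of uniform laws on intervals of length $2$. So $t'$ is uniform modulo $2$ given $\tau=r>1$. It is also uniform modulo $2$ unconditionally, and therefore given $\tau\le1$. Finally, the law of $t'$ given $\tau=r$ is the same for all $r\le1$. This proves the independence.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:homotopy}]
With $e:=1-s$, set $H(s,u):=e\zig{Ru/e}$ for $u<e$ and $H(s,u):=u$ for $u\ge e$. As $R$ is odd, $H$ is continuous. Its partial derivatives are bounded by $R+1$, and $H(s,\cdot)$ preserves Lebesgue measure on $[0,e]$ and on $[e,1]$.

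For $e\in[0,1]$, let $D_e$ be the quantile function of $eM+U$, with $M$ and $U$ as in (iii). Then $D_0(u)=u$, $D_1(u)=Ru$, and $D_e(U)$ is uniform modulo $1$. The density of $eM+U$ is at least $1/R$ on its support $[0,1+e(R-1)]$, and its distribution function is $R$-Lipschitz in $e$. By \eqref{eq:quantile}, $D_e(u)$ is $R$-Lipschitz in $u$ and $R^2$-Lipschitz in $e$. Define
\[
J_m(s,u):=\begin{cases}\zig{4sm/R+2u},&s\le1/2,\\[2pt] \zig{2(m+D_{2-2s}(u))/R},&s\ge1/2.\end{cases}
\]
The two formulas agree at $s=1/2$, and (i) and (ii) follow. For $s\le1/2$, the argument of the zigzag is uniform modulo $2$ for each fixed $m$. For $s\ge1/2$, the variable $M+D_{2-2s}(U)$ is uniform modulo $R$, so the argument is again uniform modulo $2$. This proves (iii).
\end{proof}

\end{document}
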